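# Vehicle overload in multi-commodity flow relaxations of the Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vehicle routing; Multi-commodity flows; Set partitioning; Worst-case analysis

## Abstract

Letchford and Salazar-González introduced a multi-commodity flow formulation of the Capacitated Vehicle Routing Problem, called MCF2b, and a strengthened version, called MCF2K. We ask how heavily a vehicle must be loaded if a fractional solution of either is to be written as a combination of routes. Routes may revisit customers, and demand is counted at every visit. We show that, for vehicle capacity $Q$, a load of $(2+\sqrt2)Q$ always suffices. Hence, for all costs, the flow bound is at least the non-elementary set partitioning bound for vehicles $2+\sqrt2$ times as large. When arbitrary asymmetric costs are allowed, this constant is best possible for both formulations, and none of the other flow formulations compared by those authors admits any constant. For symmetric costs, a load of $2Q$ plus twice the largest demand suffices, and the coefficient of $Q$ cannot be reduced.

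## 1. Introduction

In the *Capacitated Vehicle Routing Problem* (CVRP) of Dantzig and Ramser (1959), identical vehicles based at one depot must serve a set of customers at minimum travel cost. Every customer is served once, and the demand served by a vehicle may not exceed its capacity $Q$.

Linear programming (LP) relaxations treat the capacity in two different ways. Set partitioning relaxations impose it on every route. Flow relaxations impose it only on averages, so a fractional solution may conceal routes that are badly overloaded.

Letchford and Salazar-González (2015) proposed several *multi-commodity flow* (MCF) formulations. The strongest of polynomial size, MCF2b, has an outward and a return commodity for each customer, linked by a family of equations. A further strengthening, MCF2K, uses the knapsack polytope. They found that MCF2K neither dominates nor is dominated by the set partitioning relaxation with non-elementary routes. This suggests a quantitative question, which does not seem to have been asked: *how much overload can a flow solution conceal?* Equivalently, by how much must the vehicles in the set partitioning relaxation be enlarged before the flow bound dominates it?

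We prove three results.

- Every solution to the LP relaxation of MCF2b is a non-negative combination of possibly non-elementary routes of load at most $(2+\sqrt2)Q$. The constant cannot be improved, even for MCF2K with unit demands and all rounded capacity inequalities.
- The other flow formulations compared in that paper admit no constant when costs may be asymmetric.
- For symmetric costs, the load can be bounded by $2Q+2q_{\max}$, where $q_{\max}$ is the largest demand. A load of $2Q-5$ can be necessary with unit demands.

The upper bounds do not need the triangle inequality, and the costs in the lower bounds need not satisfy it.

Section 2 reviews the literature. Section 3 proves the bound $2+\sqrt2$, and Section 4 gives the lower bounds. Symmetric costs are treated in Section 5, and Section 6 concludes.

We work on a complete directed graph with arc set $A$, depot $0$ and customer set $V_c=\{1,\dots,n\}$. Customer $i$ has integer demand $0<q_i\le Q$, and $q_0=0$. Costs $c_{ij}$ are non-negative integers. The arcs leaving and entering a node set $S$ are denoted by $\delta^+(S)$ and $\delta^-(S)$. For a vector $x$ and an arc set or walk $F$, we write $x(F)$ for the sum of $x$ over $F$, counting repeated arcs repeatedly.

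## 2. Literature review

### 2.1. Multi-commodity flow formulations

The material in this subsection is from Letchford and Salazar-González (2015). The name of a formulation will always refer to its LP relaxation.

In MCF2b, the vector $x\ge0$ records the use of the arcs. For each customer $k$ there is a unit flow $f^k$ from $0$ to $k$ and a unit flow $g^k$ from $k$ to $0$. Neither flow enters its source or leaves its sink. For a customer $i\ne k$, let $f^k(i)$ and $g^k(i)$ be the amounts passing through $i$. The remaining constraints are

$$x(\delta^+(i))=x(\delta^-(i))=1\qquad(i\in V_c),\tag{1}$$

$$f^k_{ij}+g^k_{ij}\le x_{ij}\qquad(k\in V_c,\ (i,j)\in A),\tag{2}$$

$$f^k(i)=g^i(k)\qquad(i,k\in V_c,\ i\neq k),\tag{3}$$

$$\sum_{k\ne i,j}q_k(f^k_{ij}+g^k_{ij})\le(Q-q_i-q_j)x_{ij}\qquad((i,j)\in A).\tag{4}$$

We also need the following formulations.

- **MCF2K** adds a condition for each arc $(i,j)$ between customers. The vector $(f^k_{ij}+g^k_{ij})_{k\ne i,j}$ must lie in $x_{ij}$ times the 0-1 knapsack polytope with capacity $Q-q_i-q_j$.
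- **MCF2a** replaces (3) and (4) with $\sum_{i\ne k}q_i(f^k(i)+g^k(i))\le Q-q_k$ for each $k$.
- **MCF1d** deletes $g$ and (3), and adds $\sum_{i\ne k}q_i(f^k(i)+f^i(k))\le Q-q_k$ for each $k$. **MCF1K** adds the knapsack condition on $f$.
- **MCF3** has a single flow $\tilde f^k$ of value two from $0$ to each $k$, with $\tilde f^k(i)=\tilde f^i(k)$. In (2) and (4), $\tilde f^k_{ij}+\tilde f^k_{ji}$ replaces $f^k_{ij}+g^k_{ij}$, and $x_{ij}+x_{ji}$ replaces $x_{ij}$.

The other flow formulations compared there (SCF1, SCF2 and MCF1a–MCF1c) are dominated by MCF1d. For symmetric costs, MCF3 and MCF2b give the same bound. With unit demands the knapsack conditions are redundant, since $\{y:0\le y\le 1,\ \sum_k y_k\le Q-2\}$ is an integral polytope.

For every non-empty $S\subseteq V_c$, with total demand $q(S)$, MCF2b implies

$$x(\delta^-(S))\ge\max\{1,\ q(S)/Q\}.\tag{5}$$

It does not imply the *rounded capacity* (RC) inequalities $x(\delta^-(S))\ge\lceil q(S)/Q\rceil$.

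### 2.2. Set partitioning formulations

A *route* is a closed walk that visits the depot only at its two ends. Let $a_{ir}$ be the number of visits of route $r$ to customer $i$. The *load* of $r$ is $\sum_i q_ia_{ir}$, and $r$ is *elementary* if no customer is repeated. For $L\ge Q$, define

$$\mathrm{SP}(L)=\min\Big\{\sum_r c(r)z_r:\ \sum_r a_{ir}z_r=1\ \ (i\in V_c),\ z\ge0\Big\},$$

where $r$ ranges over all routes of load at most $L$. Thus $\mathrm{SP}(Q)$ is the bound from the formulation of Balinski and Quandt (1964), taken over the $q$-routes of Christofides, Mingozzi, and Toth (1981). Bounds of this type underlie the algorithm of Fukasawa et al. (2006).

### 2.3. Comparisons between bounds

Gouveia (1995) and Letchford and Salazar-González (2006) compared formulations by projecting them into $x$-space. Letchford and Salazar-González (2015, Theorem 5) proved that set partitioning with elementary routes dominates MCF2K, and they later studied further relaxations solvable in pseudo-polynomial time (Letchford & Salazar-González, 2019). Dollevoet, Munari, and Spliet (2020) gave a family of formulations that interpolates between arc-based and route-based ones.

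Under the triangle inequality, one can also compare costs, by cutting and shortcutting routes (Haimovich & Rinnooy Kan, 1985; see You, 2026, for route relaxations). We keep $x$ fixed and enlarge the vehicle instead, which is a form of resource augmentation (Kalyanasundaram & Pruhs, 2000). We know of no earlier guarantee of this kind for the MCF formulations.

## 3. An upper bound on the overload

Call $x$ *$L$-decomposable* if it is a non-negative combination of the arc-count vectors of routes of load at most $L$. We refer to the multipliers as *weights*.

### 3.1. Preliminaries

**Lemma 1.** *Let $x\ge0$ satisfy (1), and let $L\ge Q$. The following are equivalent.*

(a) *The point $x$ is $L$-decomposable.*

(b) *We have $\pi^Tx\ge0$ for every $\pi\in\mathbb R^A$ with $\pi(r)\ge0$ on all routes of load at most $L$.*

(c) *We have $c^Tx\ge\mathrm{SP}(L)$ for every cost vector $c$.*

**Proof.** Statements (a) and (b) are equivalent by Farkas' lemma. By (1), the weights in (a) are feasible for $\mathrm{SP}(L)$, which gives (c).

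If (b) fails, it fails for an integer vector $\pi$, and with costs $\pi$ we have $\pi^Tx<0\le\mathrm{SP}(L)$. Add a large integer $M$ to each arc once for each of its ends that is a customer. The costs become non-negative and both values rise by $2Mn$, so (c) fails. □

For the rest of this section, divide the capacity and all demands by $Q$, so that $Q=1$ and $0<q_k\le1$. Fix a solution $(x,f,g)$ of MCF2b, and put

$$\alpha_k=\sum_{i\ne k}q_if^k(i),\qquad \beta_k=\sum_{i\ne k}q_ig^k(i),\qquad y=x-\sum_kq_k(f^k+g^k).$$

**Lemma 2.** *The vector $y$ is a non-negative circulation. For every customer $i$,*

$$\sum_{k\ne i}q_kf^k(i)=\beta_i,\qquad\sum_{k\ne i}q_kg^k(i)=\alpha_i,\qquad y(\delta^+(i))=1-q_i-\alpha_i-\beta_i.$$

*In particular, $\alpha_i+\beta_i\le1-q_i$.*

**Proof.** Adding $q_k$ times (2) to (4), for each customer $k\in\{i,j\}$, gives $y_{ij}\ge0$. Both $x$ and each $f^k+g^k$ are circulations. The first two identities follow from (3). The third follows from these and (1), since $f^i+g^i$ sends one unit out of $i$. □

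The *interior load* of a walk is the total demand of its visits other than the first and last. Decompose $f^k$ into paths from $0$ to $k$, of total weight one, and cycles avoiding $0$ and $k$. Let $\ell_k$ be the interior load of a path drawn at random according to these weights. Define $\ell'_k$ in the same way from $g^k$. Then

$$\mathbb E\,\ell_k\le\alpha_k,\qquad\mathbb E\,\ell'_k\le\beta_k.\tag{6}$$

### 3.2. An auxiliary distribution

Let $\lambda=2+\sqrt2$, so that $\lambda^2-4\lambda+2=0$. The main proof derives one inequality for each load level in $[1,\lambda-1]$, and averages them over the following distribution.

**Lemma 3.** *There is a random variable $\xi\in[1,\lambda-1]$ whose tail function $H(s)=\Pr(\xi\ge s)$ is continuous and has the following property. Let $0<q\le1$, and let $\alpha,\beta\ge0$ satisfy $\alpha+\beta=1-q$. Let $\ell,\ell'$ be non-negative random variables with means at most $\alpha$ and $\beta$, respectively. If $\theta>0$ and $\eta=\lambda-q-\theta$, then*

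$$\begin{aligned}&qH(\theta)\Pr(\ell\ge\theta)+qH(\eta)\Pr(\ell'>\eta)\\&\qquad+\beta\,[H(\theta)-H(\theta+q)]+\alpha\,[H(\eta)-H(\eta+q)]\ \le\ q.\end{aligned}\tag{7}$$

**Proof.** For $1\le s\le\lambda-1$, let

$$\gamma(s)=1-\frac\lambda2\Big(1-\frac1s\Big)-\frac12\ln\frac{s(\lambda-s)}{\lambda-1}.$$

Then $\gamma(1)=1$, and the equation for $\lambda$ gives $\gamma(\lambda-1)=0$. The derivative

$$\gamma'(s)=-\frac{\lambda}{2s^2}-\frac1{2s}+\frac1{2(\lambda-s)}$$

increases from $-2$ to $0$ on this interval. Extend $\gamma$ by zero for $s>\lambda-1$. It then takes values in $[0,1]$ and has Lipschitz constant 2. Direct calculation gives

$$\big(s\gamma(s)\big)'=\gamma(\lambda-s)-1\le0\qquad(1<s<\lambda-1).\tag{8}$$

Set $H(s)=1$ for $s\le1$, and $H(s)=s\gamma(s)$ for $s\ge1$. This is the continuous tail function of a variable in $[1,\lambda-1]$.

We first show that, if $\theta+q>1$, then

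$$(1-q)\Big[\frac{qH(\theta)}\theta+H(\eta)-H(\eta+q)\Big]\le q.\tag{9}$$

By (8), $H(\eta)-H(\eta+q)$ is the integral of $1-\gamma$ over $[\theta,\theta+q]\cap[1,\lambda-1]$. If $\theta\ge1$, the bracket in (9) is therefore at most

$$\int_\theta^{\theta+q}\big(1+\gamma(\theta)-\gamma(s)\big)\,ds\le q+q^2,$$

which gives (9). If $\theta<1$, put $t=\theta+q-1\in(0,q)$. The integral of $1-\gamma$ is at most $t^2\le qt/\theta$. So the left-hand side of (9) is at most $q(1-q+t)/\theta=q$.

Now consider (7). If $\theta+q\le1$, then $\eta\ge\lambda-1$, and only the first term can be non-zero. If $\eta+q\le1$, then $\theta\ge\lambda-1$, and only the second term can be non-zero. In both cases (7) holds.

Otherwise $\theta+q>1$ and $\eta+q>1$, so $\eta>0$. By Markov's inequality, the left-hand side of (7) is at most

$$\alpha\Big[\frac{qH(\theta)}\theta+H(\eta)-H(\eta+q)\Big]+\beta\Big[\frac{qH(\eta)}\eta+H(\theta)-H(\theta+q)\Big].$$

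This is at most $1-q$ times the larger bracket. Inequality (9), with $\theta$ and $\eta$ exchanged if necessary, completes the proof. □

### 3.3. The decomposition theorem

**Theorem 1.** *If $(x,f,g)$ is a solution of MCF2b, then $x$ is $(2+\sqrt2)Q$-decomposable.*

**Proof.** Let $\pi$ be a vector of arc prices with $\pi(r)\ge0$ on all routes of load at most $\lambda$. By Lemma 1, we must show that $\pi^Tx\ge0$.

For $0\le t\le\lambda$, let $\phi_k(t)$ be the least price of a walk from $0$ to customer $k$ that does not revisit the depot and has interior load at most $t$. There are finitely many such walks, and the arc $(0,k)$ is one of them. So $\phi_k$ is a non-increasing, right-continuous step function.

Fix $t\in[1,\lambda-1]$, and put

$$d_k(t)=\phi_k(t-q_k)-\phi_k(t)\ge0,\qquad\phi_0(t)=d_0(t)=0.$$

Then

$$\pi_{ij}+d_i(t)\ge\phi_j(t)-\phi_i(t)\qquad((i,j)\in A).\tag{10}$$

This is immediate if $i=0$. Otherwise, append $(i,j)$ to a walk attaining $\phi_i(t-q_i)$. If $j\ne0$, the result is a walk to $j$ with interior load at most $t$. If $j=0$, it is a route of load at most $t$, and so has non-negative price.

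We apply (10) to $f^k$, $g^k$ and $y$ in turn. Let $D_t(P)$ be the sum of $d_i(t)$ over the interior nodes of a path $P$, or over all nodes if $P$ is a cycle. By (10), $\pi(P)+D_t(P)\ge0$ for every cycle.

Let $P$ be a path from $0$ to $k$ with interior load $\ell$. Summing (10) gives $\pi(P)+D_t(P)\ge\phi_k(t)$. If $\ell\le t$, we also have $\pi(P)\ge\phi_k(\ell)$. Hence

$$\pi^Tf^k+\sum_{i\ne k}d_i(t)f^k(i)\ \ge\ \mathbb E\,\phi_k(\min\{t,\ell_k\}).\tag{11}$$

Now let $P$ be a path from $k$ to $0$ with interior load $\ell'$. Summing (10) at level $\lambda-t$ gives $\pi(P)+D_{\lambda-t}(P)\ge-\phi_k(\lambda-q_k-t)$. If $\ell'\le t$, we also have $\pi(P)\ge-\phi_k(\lambda-q_k-\ell')$, because $P$ completes the corresponding walk to a route of load at most $\lambda$. Hence

$$\pi^Tg^k+\sum_{i\ne k}d_i(\lambda-t)g^k(i)\ \ge\ -\mathbb E\,\phi_k(\lambda-q_k-\min\{t,\ell'_k\}).\tag{12}$$

Finally, (10) and Lemma 2 give

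$$\pi^Ty+\sum_id_i(t)(1-q_i-\alpha_i-\beta_i)\ge0.\tag{13}$$

Multiply (11) and (12) by $q_k$, sum over $k$, and add (13). By Lemma 2, the coefficient of $d_i(t)$ becomes $1-q_i-\alpha_i$, and that of $d_i(\lambda-t)$ becomes $\alpha_i$. Now let $t=\xi$, drawn independently of the paths, and take expectations. We obtain $\pi^Tx\ge\sum_kB_k$, where

$$\begin{aligned}B_k={}&q_k\,\mathbb E\big[\phi_k(\min\{\xi,\ell_k\})-\phi_k(\lambda-q_k-\min\{\xi,\ell'_k\})\big]\\&-(1-q_k-\alpha_k)\,\mathbb E\,d_k(\xi)-\alpha_k\,\mathbb E\,d_k(\lambda-\xi).\end{aligned}$$

It remains to show that $B_k\ge0$. The expression is linear in $\phi_k$ and vanishes on constants. Moreover, $\phi_k$ is a constant plus a non-negative combination of functions $s\mapsto-\mathbf 1[s\ge\theta]$ with $\theta>0$. So it suffices to treat one such function.

Write $q=q_k$, $\alpha=\alpha_k$, $\beta=1-q-\alpha$ and $\eta=\lambda-q-\theta$. For this function, $B_k$ equals

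$$\begin{aligned}&q\big[1-H(\theta)\Pr(\ell_k\ge\theta)-H(\eta)\Pr(\ell'_k>\eta)\big]\\&\qquad-\beta\,[H(\theta)-H(\theta+q)]-\alpha\,[H(\eta)-H(\eta+q)].\end{aligned}$$

Since $\beta\ge\beta_k$, this is non-negative by (6) and Lemma 3. □

**Corollary 1.** *For all demands and costs, the lower bounds from MCF2b and MCF2K are at least $\mathrm{SP}((2+\sqrt2)Q)$.*

The decomposition reproduces $x$ exactly. The corollary therefore remains true if the same linear constraints on $x$, such as a fleet size or forbidden arcs, are imposed on both sides. If the permitted arcs between customers form an acyclic graph, all routes are elementary. Both MCF bounds then lie between $\mathrm{SP}((2+\sqrt2)Q)$ and $\mathrm{SP}(Q)$, by the dominance result quoted in Subsection 2.3.

## 4. Lower bounds on the overload

### 4.1. Layered points

In this section all demands equal one and $Q$ is an integer. Partition the customers into layers $L_1,\dots,L_T$, of sizes $n_1,\dots,n_T$. Choose numbers $0\le F_s\le\min\{n_s,n_{s+1}\}$ for $1\le s<T$. Set $F_0=F_T=0$ and $E_s=n_s-F_{s-1}$. The associated *layered point* is

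$$x_{uv}=\frac{F_s}{n_sn_{s+1}},\qquad x_{0u}=\frac{E_s}{n_s},\qquad x_{u0}=\frac{n_s-F_s}{n_s}\qquad(u\in L_s,\ v\in L_{s+1}),$$

with all other components zero. It satisfies (1). In any decomposition, each route visits one customer in each of a run of consecutive layers. Routes of total weight $E_s$ begin in $L_s$, and routes of total weight $n_s-F_s$ end there.

### 4.2. MCF2b and MCF2K

**Theorem 2.** *For every integer $Q\ge7$, there is a unit-demand instance and a solution of MCF2K such that every decomposition of $x$ uses a route of load greater than $(2+\sqrt2)Q-8$.*

**Proof.** Let

$$\tau=\lfloor(\sqrt2-1)(Q-2)\rfloor,\qquad m=Q+\tau,\qquad W=2Q^2,\qquad p=Q-1.$$

Take a left part of $p$ layers of size $W$, a middle part of $m-4$ layers of size $m$, and a right part of $p$ layers of size $W$. The number of layers is

$$T=3Q+\tau-6>(2+\sqrt2)Q-8,$$

and the right part begins at layer $p'=T-p+1$. Note that $T\tau\le W-1$ and $(Q-1)m\le W$.

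Set $F_s=m-1$ for $p\le s<p'$, set $F_{p-1}=F_{p'}=W-1$, and set $F_s=W$ for all other $s$ with $1\le s<T$. The resulting layered point is symmetric under reversal of the arcs and of the order of the layers.

*A long route is unavoidable.* Routes of total weight $m-1$ pass from $L_p$ to $L_{p+1}$. Among them, weight at most 1 begins after $L_1$. Weight at most $m-3$ ends before $L_T$, namely at most one unit in each middle layer and one in $L_{p'}$. So some route visits all $T$ layers.

*Construction of the flows.* For $1\le s<t\le T$, let $Y_{st}=\min\{F_s,\dots,F_{t-1}\}$ if $t=s+1$, or if both layers are in the left part, or if both are in the right part. Let $Y_{st}=\tau$ otherwise, and put $Y_{0t}=0$. Then $Y_{st}$ is non-decreasing in $s$, and $Y_{st}\le\min\{F_s,F_{t-1}\}$.

For $k\in L_t$, let $f^k$ equal $x$ on the arcs entering $k$. Its other non-zero components, for $u\in L_s$ and $v\in L_{s+1}$, are

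$$f^k_{0u}=\frac{Y_{st}-Y_{s-1,t}}{n_sn_t}\quad(s<t),\qquad f^k_{uv}=\frac{Y_{st}}{n_sn_{s+1}n_t}\quad(s\le t-2).$$

This is a unit flow, with $f^k(u)=Y_{st}/(n_sn_t)$ for $s<t$. Define the flows $g$ by the mirror-image construction. Since $Y$ has the reversal symmetry too, (3) holds. The flows $f^k$ and $g^k$ use disjoint arcs, and (2) holds between customers because $Y_{st}\le F_s$.

*Arcs at the depot.* By symmetry, we need only consider arcs from the depot to $L_s$. On these, (4) reads

$$\sum_{t>s}(Y_{st}-Y_{s-1,t})\le(Q-1)E_s.\tag{14}$$

The cases are as follows.

| Layer $s$ | $E_s$ | Left-hand side of (14) |
|---|---|---|
| $1$ | $W$ | at most $(Q-2)W+T\tau$ |
| $p\le s<p'$ | $1$ | $m-1-\tau=Q-1$ |
| $p'$ | $W-m+1$ | at most $(Q-2)W$ |
| $p'+1$ | $1$ | $Q-3$ |
| all others | $0$ | $0$ |

So (14) holds, by our two inequalities for $W$. Constraint (2) holds as well, because $(Y_{st}-Y_{s-1,t})/n_t$ is at most one, and is zero unless $E_s\ge1$.

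*Arcs between customers.* Between $L_s$ and $L_{s+1}$, constraint (4) reads

$$\sum_{t\ge s+2}Y_{st}+\sum_{1\le t\le s-1}Y_{t,s+1}\le(Q-2)F_s.\tag{15}$$

If $s<p$, then $Q-3$ terms involve only the left part, and each is at most $F_s$. The others sum to at most $T\tau\le F_s$. The case $s\ge p'$ is symmetric. If $p\le s<p'$, all $T-2$ terms equal $\tau$, and (15) becomes

$$\tau^2+(2Q-6)\tau\le(Q-2)(Q-1).$$

This holds because $\tau^2+2(Q-2)\tau\le(Q-2)^2$. We thus have a solution of MCF2b, and hence of MCF2K. □

**Proposition 1.** *If the capacity is raised to $Q+2$, the point in Theorem 2 remains feasible for MCF2K and satisfies all RC inequalities.*

**Proof.** Feasibility is clear. Let $S\subseteq V_c$ be non-empty, and put $z=x(\delta^-(S))$. By (5), $z\ge1$ and $|S|\le Qz$. If $z\ge Q/2+1$, then $|S|/(Q+2)\le z-1$, and the RC inequality holds.

Otherwise $z<Q/2+1\le m/2$. Each layer contains at most $z$ members of $S$, since a route in a decomposition visits the layer at most once. Each arc between customers has value at most $1/m$. So every member of $S$ receives at least half of its inflow from outside $S$. Thus $|S|\le2z<Q+2$, and the RC inequality reduces to $z\ge1$. □

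Letting $Q$ grow and applying Lemma 1, we obtain the following.

**Corollary 2.** *If asymmetric costs are allowed, the constant $2+\sqrt2$ in Corollary 1 is best possible, even for unit demands and even if all RC inequalities are added to MCF2K.*

### 4.3. The other formulations

The next example resembles the convoys of the jeep problem (Fine, 1947), in which distance grows logarithmically with the number of vehicles.

**Theorem 3.** *For every $T\ge2$, there is an instance with $Q=5$ and fewer than $4^T$ unit-demand customers, and a point $x$, with the following properties. The point lies in the projection of each of MCF1K, MCF2a and MCF3, and satisfies all RC inequalities. Every decomposition of it uses a route of load $T$.*

**Proof.** Take the layered point with $n_s=2^sT$ and $F_s=n_s-1$ for $1\le s<T$. Routes of weight $2T$ begin in $L_1$, and only weight $T-1$ ends before $L_T$. So some route has load $T$.

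Every customer $u$ has $x_{0u}\ge1/2$. Thus $x(\delta^-(S))\ge|S|/2$, which, with (1), implies the RC inequalities.

Define the flows of customer $k$ as follows, where $u$ ranges over the other customers.

- The flow $f^k$ sends $x_{0k}$ directly, and $x_{uk}$ along $0\to u\to k$.
- The flow $g^k$ sends $x_{k0}$ directly, and $x_{ku}$ along $k\to u\to0$.
- The flow $\tilde f^k$ sends $x_{0k}+x_{k0}$ directly, and $x_{uk}+x_{ku}$ along $0\to u\to k$.

For customers $u$ and $v$, we have $x_{uv}\le\min\{x_{0u},x_{0v},x_{v0}\}$. So the bounds on individual commodities hold. Clearly $\tilde f^k(u)=\tilde f^u(k)$. The constraints indexed by customers in MCF1d and MCF2a have left-hand side at most 2.

It remains to check the versions of (4) in MCF1d and MCF3. An arc between customers carries only the commodities of its own ends. On an arc $(0,u)$, the other commodities total at most $2\le(Q-1)x_{0u}$. □

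By Lemma 1, no analogue of Corollary 1 holds for these formulations, or for any that they dominate, when costs may be asymmetric.

## 5. Symmetric costs

For symmetric costs, a decomposition need only reproduce the edge values $X_e=x_{ij}+x_{ji}$, where $e=\{i,j\}$. Lemma 1 holds in this setting with the same proof. A route may now move back and forth along an edge, and this permits a direct construction.

**Theorem 4.** *For symmetric costs, the lower bounds from MCF2b, MCF3 and MCF2K are at least $\mathrm{SP}(2Q+2q_{\max})$.*

**Proof.** It suffices to treat MCF2b. Scale so that $Q=1$. Take the paths in the decompositions of $f^k$ and $g^k$, ignore their directions, and multiply their weights by $q_k$. The paths of customer $k$ then have total weight $2q_k$. By Lemma 2, the paths of all customers together use each edge $e$ by at most $X_e$.

For a path of $k$, let $h$ be its interior load plus $q_k/2$. By (6), the weighted mean of $h$ over these paths is at most $(\alpha_k+\beta_k+q_k)/2\le1/2$.

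To each edge $e=\{k,j\}$ between customers, assign a fraction $X_e/2$ of every path of $k$ and of $j$. This is possible by (1). With $\sigma=(q_k+q_j)/2$, the weight assigned to $e$ is $2\sigma X_e$.

Discard the assigned paths with $h>1$. Turn each remaining one into a route of half its weight, as follows. The route follows the path from the depot, makes $\lceil(1-h)/\sigma\rceil$ round trips along $e$, and returns by the same path. Its load is

$$2h+2\sigma\lceil(1-h)/\sigma\rceil\le2+2\sigma\le2+2q_{\max}.$$

The round trips use $e$ by at least $2\sigma X_e\cdot(1/2)/\sigma=X_e$ in total. The path portions of all routes use it by at most $X_e$. So, by omitting the round trips from a suitable fraction of the routes assigned to $e$, we can make its total use exactly $X_e$. This affects no other edge.

Finally, any shortfall on a depot edge $\{0,i\}$ is supplied by the route $0\to i\to0$. □

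**Proposition 2.** *For every odd $Q\ge7$, there is a unit-demand instance with symmetric costs on which the bound from MCF2K is less than $\mathrm{SP}(2Q-6)$.*

**Proof.** Let $m=Q-2$ and $p=(m-1)/2$. Take layers $L_1,\dots,L_{2p}$ and a further set $C$, each with $m$ customers. The table gives the non-zero arc values, which satisfy (1). Its last column refers to the flows defined below.

| Arcs | Value of $x$ | Left-hand side of (4) is at most |
|---|---|---|
| $0\to L_1$ and $L_{2p}\to0$ | $1$ | $m-1$ |
| $L_s\to L_{s+1}$, $s\ne p$ | $1/m$ | $(m-2)/m$ |
| $L_p\to L_{p+1}$ | $(m-1)/m^2$ | $(m-3)/m$ |
| $L_p\to C$ and $C\to L_{p+1}$ | $1/m^2$ | $1/m$ |
| within $C$ | $1/m$ | $1$ |

Let $f^k$ equal $x$ on the arcs entering $k$, and continue it backwards as follows. Flow needed at a customer of $L_s$ is drawn evenly from $L_{s-1}$, or from the depot if $s=1$. Flow needed at a customer of $C$ is drawn evenly from $L_p$. If $k\in L_s$ with $s>p$, add a uniform circulation on the arcs within $C$, so that $f^k(i)=1/m$ for all $i\in C$. Define $g$ by the mirror-image construction.

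Place $C$ between $L_p$ and $L_{p+1}$ in the order of the sets. Both sides of (3) then equal $1/m$ if $i$ is in an earlier set than $k$, or if both are in $C$. Otherwise both sides are zero. Constraint (2) holds on each type of arc in the table.

For the first three rows of the table, there are $(m-1)m$, $(m-2)m$ and $(m-3)m$ contributing commodities. Each contributes $1/m$ in the first row, and $1/m^2$ in the other two. An arc from $L_p$ to $C$ carries $(m-1)/m^2$ for the other customers of $C$, and $1/m^2$ in total for $L_{p+1}$. An arc within $C$ carries at most $1/(m(m-1))$ for each of the $m(m-1)$ customers in the layers. This verifies the last column, so (4) holds.

Now consider any decomposition of the edge values. The edges joining $C$ to other nodes have total value 2, so the routes visiting $C$ have total weight at most one. Hence one of them makes at least $m$ visits to $C$. It also visits at least $p$ customers before reaching $C$, and at least $p$ after leaving it for the last time. Its load is at least $m+2p=2Q-5$. The symmetric version of Lemma 1 supplies the costs. □

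## 6. Conclusion

Measured against non-elementary routes, the worst-case overload factor of MCF2b and MCF2K is exactly $2+\sqrt2$ when asymmetric costs are allowed. For symmetric costs it tends to 2 as demands become small relative to the capacity. In the asymmetric case, the step from MCF2a to MCF2b turns an unbounded factor into a constant, whereas knapsack constraints and RC inequalities do not lower that constant. These are worst-case statements, and we have not measured the overload on benchmark instances.

Two questions remain. We do not know whether the term $2q_{\max}$ in Theorem 4 can be removed. Nor do we know which factors, if any, apply when short cycles are forbidden in the routes, as they often are in column generation algorithms.
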